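# A SHORT PROOF OF SONNEVEND'S THEOREM ON THE OPTIMAL INTEGRATION OF CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

***Summary.*** Let the values and end slopes of a convex function of one variable be prescribed, so that its graph lies in a triangle of area $\Delta$. Sonnevend showed that after $N$ optimally placed exact measurements the possible values of the integral lie in an interval of length $\Delta/(N+1)^2$. No deterministic algorithm can guarantee less, even if it is sequential and also measures subgradients. We give a short, self-contained proof of this theorem, including its saddle point statement and the case of one infinite end slope. At the optimal nodes the trapezoidal rule and a midpoint rule have the same interior weights. They enclose the integral and differ only by two small triangles at the ends, so no extremal problem has to be solved for the upper bound.

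**1. Definitions. Earlier Results.** Let $a<b$, $A=(a,c_0)$, $B=(b,c_\infty)$, and let $C=(\bar s,y)$, $a\le\bar s\le b$, lie at vertical distance $H>0$ below the line $AB$. The triangle $ABC$ has area $\Delta=H(b-a)/2$. We consider the class

$$K^0=\{x:\ x \text{ convex on } [a,b],\ x(a)=c_0,\ x(b)=c_\infty,\ \operatorname{graph}x\subset ABC\}.$$

For $a<\bar s<b$ this is the standard set (10) of [1]: the slopes $d_0,d_\infty$ of $AC$, $CB$ are prescribed subgradients at $a$, $b$. (For true derivatives see Remark 1.) The cases $\bar s=a$ and $\bar s=b$ correspond to one infinite slope. We have excluded only $H=0$, where the class consists of one affine function.

A measurement at $t\in(a,b)$ returns $x(t)$ in the information pattern $M_0$. In the pattern $M_1$ it returns $x(t)$ and some subgradient at $t$. A measurement at $a$ or $b$ repeats the boundary data. For nodes $t^N=(t_1,\dots,t_N)$, the *section* $s(t^N,x)$ consists of the functions in $K^0$ compatible with the answers obtained for $x$. The error of integration is

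$$e(t^N,x)=E(s(t^N,x)),\qquad E(L)=\sup_{x_1,x_2\in L}\int_a^b(x_1-x_2)\,dt. \tag{1}$$

The polygon $x^M$ interpolating $x$ at $a$, $b$ and the nodes is the greatest element of the section. Hence (1) is also the largest $L_1$ deviation from $x^M$ within the section, which is the error used in [1] (see Remark 2).

A passive algorithm fixes its nodes in advance. A sequential one chooses each node as a function of the earlier answers. The global error of an algorithm is the supremum of (1) over all $x\in K^0$ and all admissible answers. Its infima over passive and over sequential $N$-step algorithms are denoted by $e_p(N,K^0)$ and $e_s(N,K^0)$.

The theorem below is Theorem 1 of Sonnevend [1], together with his Remark 2 on infinite slopes. The harder half is the upper bound. In [1] it is derived from the concavity of the error in the measured values and the vanishing of its partial derivatives at the parabola. That step rests on a saddle point computation for $N=1$, which is only indicated there. We replace all of this by Lemma 1. For the lower bound and the passage to sequential algorithms we follow [1], supplying a proof of the lemma of Archimedes quoted there.

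Guérin, Marcotte and Savard [2] obtain an optimal sequential algorithm for the pattern $M_1$ by dynamic programming. Best quadrature formulas for convex functions were also studied by Glinkin [3, 4], Zwick [5] and Novak [6]. For rates of recovery, also in several variables, see [7]. The two bounds used in Lemma 1 are the Hermite–Hadamard inequalities, and their comparison on *equidistant* nodes is classical, for instance in elementary proofs of Stirling's formula. What we add is the observation that the same cancellation occurs on Sonnevend's nodes. We have not seen this elsewhere, but the full texts of [2–6] were not available to us. No result of these papers is used below.

**2. Optimal Nodes of Integration.** Let $\Phi$ be the affine map taking $(0,0)$, $(1/2,0)$, $(1,1)$ to $A$, $C$, $B$. The arc

$$\Phi(u,u^2)=(1-u)^2A+2u(1-u)C+u^2B,\qquad 0\le u\le1,$$

belongs to the parabola touching $AC$ at $A$ and $CB$ at $B$. With $p=\bar s-a$ and $q=b-\bar s$, its abscissa is

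$$\tau(u)=a+2pu+(q-p)u^2,\qquad \tau'(u)=2p(1-u)+2qu.$$

Since $\tau'>0$ on $(0,1)$, the arc is the graph of a function $\bar x\in K^0$, differentiable on $(a,b)$. Put $n=N+1$ and

$$\bar t_k=\tau(k/n)=\frac{(n-k)^2a+2k(n-k)\bar s+k^2b}{n^2},\qquad k=0,\dots,n. \tag{2}$$

The nodes $\bar t^N=(\bar t_1,\dots,\bar t_N)$ are those of [1, (13)], where the denominator is missing in print.

**Theorem 1** (Sonnevend). *For every $N\ge0$ and for both patterns $M_0$, $M_1$, the pair $(\bar t^N,\bar x)$ is a saddle point of the integration error* (1):

$$e(t^N,\bar x)\ \ge\ e(\bar t^N,\bar x)=\frac{\Delta}{(N+1)^2}\ \ge\ e(\bar t^N,x)\qquad\text{for all } t^N \text{ and all } x\in K^0. \tag{3}$$

*Moreover, $E(K^0)=\Delta$ and*

$$e_s(N,K^0)=e_p(N,K^0)=\frac{\Delta}{(N+1)^2}. \tag{4}$$

Proof. Subtracting the chord $AB$ from all functions changes no abscissa, area or error. So let $c_0=c_\infty=0$ and $C=(\bar s,-H)$. Put $h=1/n$ and $w_k=h\tau'(kh)$.

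**Lemma 1.** *For every $x\in K^0$,*

$$\sum_{k=1}^N w_kx(\bar t_k)-\Delta h^2\ \le\ \int_a^b x\,dt\ \le\ \sum_{k=1}^N w_kx(\bar t_k). \tag{5}$$

Indeed, because $\tau$ is quadratic,

$$\frac{\bar t_{k+1}-\bar t_{k-1}}2=w_k,\qquad \bar t_{k+1}-\bar t_k=\frac{w_k+w_{k+1}}2. \tag{6}$$

By the first identity, the sum in (5) is the trapezoidal rule, that is, $\int_a^b x^M dt$. As $x\le x^M$, the right inequality follows.

Next let $J_k$ be the interval of length $w_k$ centred at $\bar t_k$. We have $w_0/2=ph$ and $w_n/2=qh$, so by the second identity the intervals

$$[a,a+ph],\quad J_1,\ \dots,\ J_N,\quad [b-qh,b]$$

follow one another without gap or overlap. Convexity gives $x(\bar t_k-r)+x(\bar t_k+r)\ge2x(\bar t_k)$, whence $\int_{J_k}x\,dt\ge w_kx(\bar t_k)$. Over the two end intervals the graph lies above $AC$ and $CB$, respectively. These sides cut off triangles with bases $ph$, $qh$ and depth $Hh$. The end intervals therefore contribute at least $-(p+q)Hh^2/2=-\Delta h^2$. Adding up proves the lemma.

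In either pattern, all functions of a section $s(\bar t^N,x)$ give the same sum in (5). Thus

$$e(\bar t^N,x)\le\Delta h^2\qquad\text{for all } x\in K^0. \tag{7}$$

Now take arbitrary nodes and write them as $t_k=\tau(u_k)$, where $0=u_0\le u_1\le\dots\le u_n=1$. Let $x^+$ be the polygon inscribed in the parabola at the points $P_k=\Phi(u_k,u_k^2)$, $k=0,\dots,n$. Let $x^-$ be the polygon formed by the tangents at these points. (If the tangent at $A$ or $B$ is vertical, $x^-$ keeps the prescribed value at that end and jumps there.) Both functions belong to $K^0$. At every interior node they have the value of $\bar x$ and admit its tangent as a line of support. Hence both lie in $s(t^N,\bar x)$, in either pattern.

The region between $x^-$ and $x^+$ consists of $n$ triangles, possibly degenerate. With $u=u_{k-1}$ and $v=u_k$, the $k$-th one is the image under $\Phi$ of the triangle

$$(u,u^2),\qquad \Big(\frac{u+v}2,\,uv\Big),\qquad (v,v^2).$$

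This triangle has width $v-u$, and its middle vertex lies $(v-u)^2/2$ below the opposite side. Its area is therefore $(v-u)^3/4$. The case $u=0$, $v=1$ shows that $\Phi$ multiplies areas by $4\Delta$. By the convexity of the cube on $[0,1]$,

$$e(t^N,\bar x)\ \ge\ \int_a^b(x^+-x^-)\,dt=\Delta\sum_{k=1}^n(u_k-u_{k-1})^3\ \ge\ \Delta h^2. \tag{8}$$

Together, (7) and (8) give (3), and for $N=0$ they give $E(K^0)=\Delta$. Finally, a sequential algorithm applied to $\bar x$ produces some nodes $t^N$, so its global error is at least $\Delta h^2$ by (8). With (7) we obtain $\Delta h^2\le e_s\le e_p\le\Delta h^2$, q. e. d.

**Corollary 1.** *On $K^0$, the trapezoidal rule with nodes* (2), *diminished by the constant $\Delta/(2(N+1)^2)$, has absolute error at most $\Delta/(2(N+1)^2)$. No deterministic formula using $N$ measurements of type $M_0$ or $M_1$, passive or sequential, has a smaller worst-case error.*

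The first statement is (5). For the second, the answers for $\bar x$ are also admissible for $x^+$ and $x^-$, whose integrals differ by at least $\Delta/(N+1)^2$.

**3. Remarks on the Definitions.** The following remarks are not needed for the proof. They compare our conventions with the other possible readings of [1].

Remark 1. Let $a<\bar s<b$, and suppose that the prescribed and measured slopes are required to be true derivatives (one-sided at $a$, $b$). Theorem 1 remains valid. The class and its sections only shrink, so (7) persists, and $x^-$ already has the required derivatives.

To adapt $x^+$, let $C_k$ be the intersection of the tangents at $P_{k-1}\ne P_k$, and let $0<\varepsilon<1$. Replace each chord $P_{k-1}P_k$ by the broken line through

$$P_{k-1},\qquad (1-\varepsilon)P_{k-1}+\varepsilon C_k,\qquad (1-\varepsilon)P_k+\varepsilon C_k,\qquad P_k.$$

The new function is convex and coincides with $x^-$ near $a$, $b$ and every node. Its integral exceeds that of $x^-$ by $(1-\varepsilon)^2\int_a^b(x^+-x^-)\,dt$. Letting $\varepsilon\to0$ gives (8).

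Remark 2. In [1] the error is first introduced as the $L_1$ diameter of the section. It is then identified with the largest deviation from $x^M$, that is, with (1), and Theorem 1 there is stated for the integration problem.

For $M_1$ this identification is correct, since the known lines of support form a least element of the section. Our theorem thus holds for the $L_1$ diameter as well.

For $M_0$ the two quantities can differ, and the theorem must be read with (1). Take $A=(-1,0)$, $B=(1,0)$, $C=(0,-1)$ and $N=1$, so that $\Delta=1$, $\bar t_1=0$ and $\bar x(0)=-1/2$. The functions

$$x_1(t)=\max\{-(1+t)/2,\ t-1\},\qquad x_2(t)=x_1(-t)$$

both lie in $s(\bar t^1,\bar x)$, yet $\|x_1-x_2\|_{L_1}=1/3>1/4$. So (3) would be false for the $L_1$ diameter in the pattern $M_0$.
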